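# On the Secrecy of the Degraded Cognitive Interference Channel with Channel State: Matching Converses at Maximal Rate and for Very Noisy Links

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the finite-alphabet cognitive interference channel whose state is known non-causally to the cognitive encoder, and whose cognitive message must be hidden from the primary receiver. For a degraded primary receiver we derive an outer bound with a dependence-balance constraint. For every such channel it gives the exact equivocation where $\mu R_1+R_2$ is maximal, $0\le\mu<1$. At these points a known sufficient condition for secrecy without rate loss is also necessary. For strictly degraded channels with a very noisy cognitive link that distinguishes the states, it gives the capacity-equivocation region outside a thin strip next to the largest primary rate. In particular, the Chen–Vinck rate is the secrecy capacity on an open set of degraded wiretap channels with non-causal state. Finally, on any Gel'fand–Pinsker channel with positive transition probabilities and no duplicate inputs in any state, every capacity-achieving sequence of codes has the binning structure, up to $o(n)$ in entropy.

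## I. INTRODUCTION

Channels whose state is known to the transmitter go back to Shannon [1]. Gel'fand and Pinsker (GP) [2] showed that with non-causal knowledge the capacity is $C=\max[I(V;Y)-I(V;S)]$, achieved by binning a codebook of auxiliary sequences. Wyner [3] and Csiszár and Körner [4] used a similar binning to hide a message.

Chen and Vinck [5] let one bin do both jobs. Against an eavesdropper with output $Z$ they achieved the secrecy rate
$$R_{CV}=\max\big[I(V;Y)-\max\{I(V;S),I(V;Z)\}\big].\tag{1}$$
For degraded channels they gave the upper bound $\min\{C,\max[I(V;Y)-I(V;Z)]\}$. El-Halabi et al. [6] gave the bound $\max\min\{I(X;Y|S),I(X,S;Y|Z)\}$. Layered codes improve on (1) for non-degraded channels [7], [8]. Matching converses are known when one of the two constraints can be ignored [5], when $Y$ is deterministic [6], when the receiver also knows the state [9], [10], and for certain product channels [7], [8].

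The cognitive interference channel was studied with state in [11] and with secrecy in [12]. Duan and Liang [13] point out that even its degraded version with state inherits the difficulty of Steinberg's broadcast problem [14]. Bafghi and Seyfe [15] combined state and secrecy and gave a binning inner bound, later extended in [16]. They observed that secrecy costs no rate if the auxiliary codeword shares more information with the state than with the primary output [15, Corollary 3]. This leaves two questions. Is that condition necessary, and is binning optimal when it fails?

The obstacle is that the converses for rate and for equivocation produce different auxiliary variables. We link the two by expanding one entropy difference in two ways. The remaining mismatch is bounded by a term that vanishes when the input is a function of the auxiliary and the state. We then prove that optimal distributions have this property in three settings:

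- at maximal rate, for all degraded channels (Theorem 3);
- near maximal rate, for degraded channels with positive transition probabilities (Theorem 4);
- along the whole rate-equivocation tradeoff, for strictly degraded channels with very noisy links that distinguish the states, except near the largest primary rate (Theorem 5).

The same argument shows that binning is forced on optimal codes for positive GP channels without duplicate inputs (Theorem 6).

The term dependence balance is due to Hekstra and Willems [17]. Our two expansions come from the GP converse [2] and from state amplification [18], and auxiliaries containing future outputs appear in [19]. Theorem 6 is in the spirit of the results on good codes in [20]. Section II gives the model, Section III the results, and Section IV the conclusions. The proofs are in the Appendices.

## II. CHANNEL MODEL

All alphabets are finite, $|\mathcal S|\ge2$, and logarithms are natural. The state is i.i.d. with $p_0=\min_sP_S(s)>0$, and the channel $P_{Y_1,Y_2|X_1,X_2,S}$ is memoryless. The messages $W_t$ are uniform on $\{1,\dots,M_t\}$, $t=1,2$, and $W_1,W_2,S^n$ are independent. Encoder 1 maps $W_1$ to $X_1^n$ deterministically. Encoder 2 maps $(W_1,W_2,S^n)$ to $X_2^n$ and may randomize. Receiver $t$ decodes $W_t$ from $Y_t^n$.

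*Definition 1:* A nonnegative triple $(R_1,R_2,R_e)$ is achievable if some sequence of codes has vanishing error probability, $\frac1n\ln M_t\to R_t$, and $\liminf\frac1nH(W_2|Y_1^n)\ge R_e$. These triples form the closed convex capacity-equivocation region $\mathcal C$.

*Definition 2:* The channel is degraded if
$$P(y_1,y_2|x_1,x_2,s)=Q(y_2|x_1,x_2,s)K(y_1|x_1,y_2)\tag{2}$$
and, for every input law $P_{X_1}P_SP_{X_2|X_1,S}$,
$$I(X_1;Y_1)\le I(X_1;Y_2).\tag{3}$$
Condition (3) is automatic if $K$ does not depend on $x_1$, or if $Y_2$ determines $X_1$.

We use the following constants, ignoring outputs that are impossible given $x_1$.

- $\eta\le1$ is the least number with $D(qK\|q'K)\le\eta D(q\|q')$ for all $x_1$ and all laws $q,q'$ of $Y_2$. The channel is strictly degraded if $\eta<1$. We put $c=(1-\eta)p_0$.
- $w$ is the smallest entry of $Q$.
- $\varepsilon$ is the least number with $Q(y_2|x_1,x_2,s)\le(1+\varepsilon)Q(y_2|x_1,x_2',s')$ for all arguments. Small $\varepsilon$ means a very noisy cognitive link. It does not restrict the dependence on $x_1$.
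- $\sigma$ is the least $\ell_1$ distance between two rows of $Q$ with the same $x_1$ and different states.

An auxiliary variable $V$ always has a joint law of the form
$$P_{X_1}P_SP_{V,X_2|X_1,S}P_{Y_1,Y_2|X_1,X_2,S}.\tag{4}$$
For such $V$ define
$$\begin{aligned}A(V)&=I(V;Y_2|X_1)-I(V;S|X_1),\\B(V)&=I(V;Y_2|X_1)-I(V;Y_1|X_1),\\ \kappa(V)&=I(X_2;Y_2|V,X_1,S).\end{aligned}\tag{5}$$

When $X_1$ is constant we write $(X,Y,Z)$ for $(X_2,Y_2,Y_1)$. With $R_1=0$ this is the wiretap channel with state, whose secrecy capacity is $C_s=\max\{R:(0,R,R)\in\mathcal C\}$.

## III. MAIN RESULTS: BOUNDS AND CAPACITY THEOREMS

Theorems 1–5 concern degraded channels. The first is the known binning bound [5], [15], [16], in the form where receiver 2 decodes $X_1^n$.

*Theorem 1:* (achievable region) $\mathcal C$ contains the closed convex hull $\mathcal R$ of the nonnegative triples satisfying, for some law (4),
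$$R_1\le I(X_1;Y_1),\qquad R_2\le A(V),\qquad R_e\le\min\{R_2,B(V)\}.\tag{6}$$

*Proof:* A short proof is included in Appendix A.

*Theorem 2:* (outer bound) For every triple in $\mathcal C$ there are a law (4), a function $U$ of $V$, and $\delta\ge0$ such that
$$R_1\le I(X_1;Y_1)+\eta\delta,\qquad R_2\le A(U)-\delta,\qquad R_e\le B(V)-(1-\eta)\delta,\tag{7}$$
$$A(U)\le A(V)+\kappa(V).\tag{8}$$

*Proof:* See Appendix B. Inequality (8) is the dependence balance.

*Remark 1:* The equivocation bound (15) of [15] cannot be used instead. For a uniform binary state, $Y_2=(X_2,S)$ and $Y_1=X_2$, it gives zero, yet $X_2=W_2\oplus S$ sends one bit in perfect secrecy.

*Theorem 3:* (equivocation at maximal rate) Let $\mu\ge0$ and $\mu\eta<1$. Every triple that maximizes $\mu R_1+R_2$ over $\mathcal C$ satisfies (6) for some law (4), with $R_2=A(V)$.

*Proof:* See Appendix C. At such a point $\kappa(V)$ must vanish.

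Comparing $B(V)$ with $A(V)$ gives the converse to the observation in [15].

*Corollary 1:* Let $(R_1,R_2)$ be the rate pair of such a triple. It is achievable with $R_e=R_2$ if and only if some law (4) has $R_1\le I(X_1;Y_1)$, $R_2=A(V)$ and
$$I(V;Y_1|X_1)\le I(V;S|X_1).$$

*Theorem 4:* (supporting planes) Assume one of the following:

(a) $w>0$ and $\theta\ge8/(p_0w^7)$;

(b) $0<\varepsilon\le c/10$ and $\theta\ge\theta_0:=\varepsilon^2/\ln(1/\varepsilon)$.

If $\mu\ge0$ and $\mu\eta\le\theta+1-\eta$, then every triple in $\mathcal C$ satisfies
$$\mu R_1+\theta R_2+R_e\le\max_{(4)}\big[\mu I(X_1;Y_1)+\theta A(V)+B(V)\big].\tag{9}$$
The bound is attained whenever some maximizer has $B(V)\le A(V)$.

*Theorem 5:* (capacity-equivocation region) Suppose that
$$0<\varepsilon\le c/10,\qquad c\,\sigma^2\ln(1/\varepsilon)>9\varepsilon^2\ln|\mathcal S|,\tag{10}$$
and let $C_1=\max I(X_1;Y_1)$ over input laws. Then $\mathcal C$ and $\mathcal R$ contain the same triples in the range
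$$R_1\le\max\Big\{0,\ C_1-\frac{\eta\varepsilon^2}{2(1-\eta)}\Big\}.\tag{11}$$
No triple in $\mathcal C$ has $R_1>C_1+\eta\varepsilon^2/2$.

*Proof:* Theorems 4 and 5 are proved in Appendix D, by attaching a multiplier to (8) and studying the maximizers.

*Corollary 2:* For a degraded wiretap channel with state that satisfies (10), the rate-equivocation region is the union of the sets
$$R\le I(V;Y)-I(V;S),\qquad R_e\le\min\{R,\ I(V;Y)-I(V;Z)\}.$$
In particular $C_s=R_{CV}$.

*Remark 2:* Let $\eta<1$ and $Q=(1-\zeta)Q_0(y_2|x_1)+\zeta Q_1(y_2|x_1,x_2,s)$, where $Q_0>0$ and rows of $Q_1$ with different states are distinct. Then $\varepsilon$ and $\sigma$ are both of order $\zeta$, so (10) holds for all small $\zeta>0$. It therefore holds on a nonempty open set of pairs $(Q,K)$. Its second inequality requires a very small $\varepsilon$, but Theorem 4(b) can be applied without it, as in the next example.

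*Example 1:* Let $S,X,Y,Z$ take values $\pm1$, with $S$ uniform, $E[Y|x,s]=a(x+s/2)$ and $E[Z|y]=y/2$. Let $g(m)$ be $\ln2$ minus the entropy of a $\pm1$ variable with mean $m$. For $0<a\le0.01$,
$$C_s=g(m^*)-g(m^*/2),\qquad m^*=\frac{4a}{4-a}.\tag{12}$$
This is verified in Appendix D. As $a\to0$, $C_s\sim\frac38a^2$. The upper bounds of [5] and [6] are at least $(\frac{15}{32}-o(1))a^2$, as a uniform $X$ independent of $S$ shows.

The next theorem makes no assumption about receiver 1. A *strategy* is a map $\mathcal S\to\mathcal X$.

*Theorem 6:* (binning is necessary) Consider a GP channel $Q(y|x,s)>0$ in which, for each $s$, different inputs have different rows. Take any sequence of codes with message $M$, rate tending to $C$, and vanishing error probability. Then the encoder can generate from $(M,S^n,X^n)$ a random sequence of strategies $T^n$ with the following properties. Here $J$ is uniform on $\{1,\dots,n\}$, $(T,S)=(T_J,S_J)$, and $Y$ is the output for the input $T(S)$.

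1. $\Pr\{X_J\ne T_J(S_J)\}\to0$ and $I(T;Y)-I(T;S)\to C$.
2. $H(T^n|Y^n)$, $H(M|T^n)$ and $H(T^n|M,S^n)$ are $o(n)$.
3. $H(T^n)=nI(T;Y)+o(n)$ and $H(T^n|M)=nI(T;S)+o(n)$.
4. $H(S^n|M,T^n)=nH(S|T)+o(n)$.

Thus every optimal code contains a decodable codebook of rate $I(T;Y)$, divided into bins of rate $I(T;S)$ that are indexed by the message.

*Corollary 3:* Add an arbitrary eavesdropper to the channel of Theorem 6. The equivocation at rate $C$ is at most
$$E^*=\max\,[I(T;Y|L)-I(T;Z|L)].$$
The maximum is over capacity-achieving laws of $(T,S)$ with $X=T(S)$ and over Markov chains $L-T-(S,Y,Z)$. If $Y$ is binary, then $C_s=C$ if and only if $E^*\ge C$.

*Proof:* Theorem 6 and Corollary 3 are proved in Appendix E.

## IV. CONCLUSIONS

For degraded channels, binning gives the best equivocation at maximal rate, and the condition of [15] decides whether secrecy is free there. Under (10), binning gives the whole region in the range (11). We have not determined the remaining strip of primary rates, where the cognitive encoder may relay an extra layer. Nor have we determined the full tradeoff at general noise levels or for non-degraded channels.

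## APPENDIX A: PROOF OF THEOREM 1

We use the soft-covering lemma [22]. Draw $X_1^n$ i.i.d. and $e^{nR}$ codewords conditionally i.i.d. from $P_{V|X_1}$, and pass a uniformly chosen codeword through a channel $P_{O|V,X_1}$. If $R>I(V;O|X_1)$, the expected total variation between the output law and $\prod P_{O|X_1}$ tends to zero.

### A. Code Generation

Let $R_1<I(X_1;Y_1)$ or $R_1=0$, and let $R_2<A(V)$, $R_e\le R_2$, $R_e<B(V)$. Choose $R'$ with
$$R'>I(V;S|X_1),\quad R_2-R_e+R'>I(V;Y_1|X_1),\quad R_2+R'<I(V;Y_2|X_1).$$
Draw $x_1^n(w_1)$ i.i.d. from $P_{X_1}$. For each $w_1$ draw $v^n(w_1,w_2,l)$, $l\le e^{nR'}$, from $P_{V|X_1}$.

### B. Encoding and Decoding

In the *ideal law*, $l$ is uniform and $(S^n,X_2^n)$ is generated from the codewords through $P_{S,X_2|V,X_1}$. The actual encoder draws $(l,X_2^n)$ from the ideal law conditioned on $(W_1,W_2,S^n)$. By soft covering with $O=S$, the actual and ideal laws are within $o(1)$ in expected total variation.

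Under the ideal law, typicality decoding recovers $W_1$ at both receivers, by (3). It then recovers $(W_2,l)$ at receiver 2.

### C. Equivocation Computation

Let $W'$ be a part of $W_2$ of rate $R_e$. By soft covering with $O=Y_1$, the law of $(W',Y_1^n)$ is within $o(1)$ of a product law. Hence some reliable codebook has $H(W_2|Y_1^n)\ge nR_e-o(n)$. Triples with $R_2=0$ need only a constant $V$. Closure and time sharing finish the proof. ∎

## APPENDIX B: PROOF OF THEOREM 2

Let $M=(W_1,W_2)$ and
$$L_i=(W_1,Y_2^{i-1}),\qquad U_i=(M,Y_2^{i-1},S_{i+1}^n),\qquad V_i=(U_i,Y_{2,i+1}^n).$$
For an independent uniform index $J$ put $L=(J,L_J)$, $U=(J,U_J)$, $V=(J,V_J)$, and take the channel variables at time $J$. The joint law has the form (4), and each of $L,U,V$ determines $X_1$.

We expand $\Gamma=H(S^n|M)-H(Y_2^n|M)$ in two ways. Telescoping gives
$$\Gamma=\sum_i\big[H(Y_2^{i-1},S_i^n|M)-H(Y_2^i,S_{i+1}^n|M)\big]=n[H(S|U)-H(Y_2|U)].\tag{13}$$
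The chain rule in reverse order gives
$$\begin{aligned}\Gamma&=H(S^n|M,Y_2^n)-H(Y_2^n|M,S^n)\\&\le n[H(S|V,Y_2)-H(Y_2|X_1,X_2,S)]\\&=n[H(S|V)-H(Y_2|V)+\kappa(V)].\end{aligned}\tag{14}$$
Adding $n[H(Y_2|X_1)-H(S)]$ to both expressions proves (8).

Put $\delta=I(L;Y_2|X_1)$. Then $I(L;Y_1|X_1)\le\eta\delta$, and so $B(L)\ge(1-\eta)\delta$. By (2), $Y_1^{i-1}-L_i-Y_{1,i}$ is a Markov chain. Fano's inequality and (13) give, up to $o(n)$,
$$nR_1\le\sum_iI(W_1,Y_1^{i-1};Y_{1,i})\le nI(L;Y_1)\le n[I(X_1;Y_1)+\eta\delta],$$
$$nR_2\le H(Y_2^n|W_1)-H(Y_2^n|M)=nH(Y_2|L)-nH(S)+\Gamma=n[A(U)-\delta].$$
Again up to $o(n)$,
$$\begin{aligned}nR_e&\le H(Y_2^n|W_1,Y_1^n)-H(Y_2^n|M,Y_1^n)\\&\le\sum_i\big[H(Y_{2,i}|L_i,Y_{1,i})-H(Y_{2,i}|V_i,Y_1^n)\big]\\&=n[H(Y_2|L,Y_1)-H(Y_2|V,Y_1)]=n[B(V)-B(L)].\end{aligned}$$
The first equality holds because the outputs $Y_{1,j}$, $j\ne i$, are generated from $V_i$ by independent noise. The second follows from (2).

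For each $x_1$, apply the support lemma [23] first to $V$ given $U$ and then to $U$. This bounds the alphabets independently of $n$, and preserves the input law, $A(U)$, $A(V)+\kappa(V)$ and $B(V)$. A convergent subsequence gives (7) and (8). ∎

## APPENDIX C: PROOF OF THEOREM 3

The functionals (5) are averages over $x_1$, and auxiliaries can be chosen separately for each $x_1$. In the lemmas we therefore fix $x_1$ and write $(X,Y,Z)$.

Let $Q_{xs}$ denote a row of $Q$. Let $p_u$ and $q_u$ be the laws of $S$ and $Y$ given $U=u$, and let $q_{us}$ be the law of $Y$ given $(u,s)$. The same notation is used for $V$. We use
$$\|q-q'\|_2^2\le\tfrac12\|q-q'\|_1^2\le D(q\|q')\le\|q-q'\|_2^2/\min q'.\tag{15}$$

The following is a quantitative form of the usual reduction to deterministic encoders [2].

*Lemma 1:* Every $U$ has a refinement $U^+$ with the same input law such that $B(U^+)\ge B(U)$ and
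$$A(U^+)-A(U)\ge E\big[p_U(S)\,\|Q_{XS}-q_{US}\|_2^2\big].$$
In particular, if $U$ maximizes $A$ for its input law, then $\kappa(U)=0$.

*Proof:* Given $U=u$, draw the values $T(s)\sim P_{X|u,s}$ independently of each other and of $S$. Put $X=T(S)$ and $U^+=(U,T)$. By (2), refinement does not decrease $B$. Also $A(U^+)-A(U)=I(T;Y|U)$.

The law of $Y$ given $(u,T)$ is $\sum_sp_u(s)Q_{T(s),s}$. Its mean squared distance from $q_u$ is $\sum_sp_u(s)^2E\|Q_{T(s),s}-q_{us}\|_2^2$. Now apply (15). ∎

Let $F=\max_{(4)}[\mu I(X_1;Y_1)+A(V)]$. A maximizer has $A(V)\ge0$, since a constant $V$ is allowed. By Theorem 1 the maximum of $\mu R_1+R_2$ over $\mathcal C$ is at least $F$. For a maximizing triple, Theorem 2 gives
$$F\le\mu R_1+R_2\le\mu I(X_1;Y_1)+A(U)-(1-\mu\eta)\delta\le F.$$
Hence $\delta=0$, $R_2=A(U)$, and $U$ maximizes $A$ for its input law.

Since $U$ is a function of $V$, Lemma 1 gives $\kappa(V)\le\kappa(U)=0$. Then (8) forces $A(V)=A(U)$, and (7) yields (6). ∎

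## APPENDIX D: PROOFS OF THEOREMS 4 AND 5

For $0<\rho\le\theta$ and $U$ a function of $V$, define
$$\Phi(U,V)=(\theta-\rho)A(U)+\rho[A(V)+\kappa(V)]+B(V).$$
Constraint (8) gives $\theta A(U)+B(V)\le\Phi(U,V)$. We will choose $\rho$ so that, for each $x_1$ and each fixed law of $(X,S)$,
$$\max_{U,V}\Phi(U,V)\le\max_{V'}[\theta A(V')+B(V')].\tag{16}$$
This proves Theorem 4. Indeed, the weighted sum of (7) contains $\delta$ with coefficient $\mu\eta-\theta-(1-\eta)\le0$, and attainment follows from Theorem 1.

By the support lemma, $\Phi$ has a maximizer with finite alphabets. In Subsections A–C, $(U,V)$ is such a maximizer, with values of probability zero removed. In both cases of the theorem $w>0$, so $\Delta=\max D(Q_{xs}\|Q_{x's'})$ is finite.

### A. Optimality Conditions

For a value $v$, with corresponding value $u$ of $U$, put
$$\begin{aligned}G_v(x,s)=&-(\theta-\rho)\big[\ln p_u(s)+D(Q_{xs}\|q_u)\big]\\&-\rho\big[\ln p_v(s)+D(Q_{xs}\|q_v)-D(Q_{xs}\|q_{vs})\big]\\&-\big[D(Q_{xs}\|q_v)-D(Q_{xs}K\|q_vK)\big].\end{aligned}$$

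*Lemma 2:* If $P(v',x,s)>0$, then $G_v(x,s)\le G_{v'}(x,s)$ for all $v$. Moreover,
$$p_u(s)\ge p_0e^{-(2+1/\theta)\Delta},\qquad p_v(s)\ge p_0e^{-(4+2/\rho)\Delta}.\tag{17}$$

*Proof:* Up to a constant fixed by the input law,
$$\begin{aligned}\Phi={}&(\theta-\rho)[H(S|U)-I(X,S;Y|U)]\\&+\rho[H(S|V)-I(X,S;Y|V)+I(X;Y|V,S)]\\&-[I(X,S;Y|V)-I(X,S;Z|V)].\end{aligned}$$
Move mass $t$ from $(v',x,s)$ to $(v,x,s)$, which preserves the input law. If $p_v(s)=0$, then $\Phi$ increases by at least $\rho t\ln(1/t)-O(t)$, which is impossible. So all $p_v(s)$ are positive. The derivative at $t=0$ is then $G_v(x,s)-G_{v'}(x,s)$, and it cannot be positive.

By convexity and data processing, each divergence in $G_v$ lies in $[0,\Delta]$, and so does the last bracket. Fix $u$ and $s$. Choose $v$ within $u$ with $p_v(s)\le p_u(s)$. Choose $u'$, and $v'$ within $u'$, with $p_{v'}(s)\ge p_{u'}(s)\ge P_S(s)$. Then $G_v\le G_{v'}$ gives
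$$-\theta\ln p_u(s)-(\theta+1)\Delta\le-\theta\ln P_S(s)+\rho\Delta,$$
which implies the first bound in (17).

Next compare any $v$ with a $v'$ within the same $u$ that has $p_{v'}(s)\ge p_u(s)$. This gives $\rho\ln p_v(s)\ge\rho\ln p_u(s)-(2\rho+1)\Delta$, and the second bound follows. ∎

### B. Case (a)

Take $\rho=4/w^3\le\theta$. Since $\Delta\le\ln(1/w)$ and $\theta\ge1$, (17) gives $p_u(s)\ge p_0w^3$. By Lemma 1 and (15),
$$A(U^+)-A(U)\ge p_0w^4\kappa(U).\tag{18}$$

Let $\Lambda=I(V;S|U,Y)$. Since $A(V)+\kappa(V)$ equals $H(S|V,Y)$ plus a constant,
$$A(V)+\kappa(V)=A(U)+\kappa(U)-\Lambda.$$

Let $\alpha_v$ and $\beta_v$ be the $\ell_1$ distances from $P_{S,Y|v}$ to $q_vP_{S|Y,u}$ and to $p_vP_{Y|S,u}$, respectively. By (15), $E\alpha_V^2\le2\Lambda$ and $E\beta_V^2\le2I(V;Y|U,S)\le2\kappa(U)$. The kernel $P_{Y|S,u}$ has entries at least $w$, so it contracts $\ell_1$ distances by the factor $1-w$. Taking marginals,
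$$\|p_v-p_u\|_1\le\alpha_v+\|q_v-q_u\|_1,\qquad\|q_v-q_u\|_1\le\beta_v+(1-w)\|p_v-p_u\|_1.$$
Thus $w\|q_v-q_u\|_1\le\alpha_v+\beta_v$, and (15) gives
$$B(V)-B(U)\le I(V;Y|U)\le\rho[\Lambda+\kappa(U)].$$
Combining these facts with (18) and $\theta p_0w^4\ge2\rho$,
$$\Phi(U,V)\le\theta A(U)+B(U)+2\rho\kappa(U)\le\theta A(U^+)+B(U^+).$$
This proves (16).

### C. Case (b)

Here $c\le1/2$ and $\varepsilon\le1/20$. Hoeffding's lemma, applied to $E_q[q'/q]=1$, shows that
$$\max|\ln(q/q')|\le h\quad\Longrightarrow\quad D(q\|q')\le h^2/2.\tag{19}$$
Hence $\Delta\le\varepsilon^2/2$.

Take $\rho=\min\{\theta,c/2\}\in[\theta_0,c/2]$. The function $\rho e^{\varepsilon^2/\rho}$ is convex. It equals $\varepsilon/\ln(1/\varepsilon)<c/10$ at $\theta_0$ and is at most $0.51c$ at $c/2$. Also $(1+\varepsilon)e^{2\varepsilon^2}<1.06$. So (17) yields
$$(1-\eta)p_v(s)\ge c\,e^{-2\varepsilon^2-\varepsilon^2/\rho}>\rho(1+\varepsilon).\tag{20}$$

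*Step 1: $\kappa(V)=0$.* Otherwise some $(v,s)$ gives positive probability to inputs $x,x'$ with $d=Q_{xs}-Q_{x's}\ne0$. Split $v$ by a fair sign $\xi$, adding $\xi t$ to $P(x,s|v)$ and subtracting it from $P(x',s|v)$. Leave $U$ unchanged.

The sign is independent of $S$ given $v$. So $\Phi$ increases by at least $P(v)$ times
$$(1-\eta)I(\xi;Y|v)-\rho I(\xi;Y|S,v)=\frac{t^2}2\sum_yd(y)^2\Big[\frac{1-\eta}{q_v(y)}-\frac{\rho}{p_v(s)q_{vs}(y)}\Big]+o(t^2).$$
Since $q_v\le(1+\varepsilon)q_{vs}$, (20) makes this positive for small $t>0$, a contradiction. If $\rho=\theta$, this already proves (16).

*Step 2: if $\rho=c/2$, then $A(V)\ge A(U)$.* For mixtures $q,q'$ of rows,
$$D(Q_{xs}\|q)-D(Q_{xs}\|q')=\sum_yQ_{xs}\ln\frac{q'}q\le\sum_y\Big(\frac{Q_{xs}}q-1\Big)(q'-q)\le\varepsilon\|q-q'\|_1.$$
The same bound holds after all three laws are passed through $K$.

Let $v,v'$ lie within the same $u$. Given $s$, choose $x$ with $P(v',x,s)>0$. Step 1 gives $D(Q_{xs}\|q_{v's})=0$. Therefore $G_v\le G_{v'}$ implies
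$$\ln\frac{p_{v'}(s)}{p_v(s)}\le\Big(1+\frac2\rho\Big)\varepsilon\|q_v-q_{v'}\|_1\le\tfrac12\|q_v-q_{v'}\|_1.$$
By symmetry the absolute value obeys the same bound.

Let $V'$ be a conditionally independent copy of $V$ given $U$. Convexity, (19) and (15) give
$$I(V;S|U)\le E\,D(p_V\|p_{V'})\le\tfrac18E\|q_V-q_{V'}\|_1^2\le\tfrac12E\|q_V-q_U\|_1^2\le I(V;Y|U).$$
Hence $A(V)\ge A(U)$, and $\Phi(U,V)\le\theta A(V)+B(V)$. This proves (16) and Theorem 4. ∎

### D. Proof of Theorem 5

Fix $x_1$ and the input law. Let $V^*$ maximize $\Phi$ for $\theta=\rho=\theta_0$, so that $\kappa(V^*)=0$ by Step 1. We claim that $A(V^*)<0$.

Refining $V^*$ to $(V^*,X,S)$ lowers $A+\kappa$ by at most $\ln|\mathcal S|$. It raises $B$ by at least $(1-\eta)I(X,S;Y|V^*)$. Optimality therefore gives
$$(1-\eta)I(X,S;Y|V^*)\le\theta_0\ln|\mathcal S|.\tag{21}$$
Suppose $A(V^*)\ge0$. Then $I(V^*;S)\le\Delta\le\varepsilon^2/2$. For a conditionally independent copy $(X',S')$ of $(X,S)$ given $V^*$,
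$$\Pr\{S\ne S'\}=1-\|P_S\|_2^2-E\|p_{V^*}-P_S\|_2^2\ge p_0-\varepsilon^2/2\ge\tfrac89p_0.$$
Hence $I(X,S;Y|V^*)\ge\frac18E\|Q_{XS}-Q_{X'S'}\|_1^2\ge\sigma^2p_0/9$. With (21) this contradicts (10), proving the claim.

Now restore $X_1$. Take a triple in $\mathcal C$ and the corresponding $U,V,\delta$ of Theorem 2. Then $0\le\delta\le A(U)\le\varepsilon^2/2$, which proves the last assertion of Theorem 5.

For this input law, the pairs $(A(V'),B(V'))$ form a compact convex set $\mathcal K$. By (16),
$$\theta A(U)+B(V)\le\max_{\mathcal K}(\theta A+B)\tag{22}$$
for $\theta\ge\theta_0$. For $0\le\theta<\theta_0$, the inequalities $A(V^*)<0\le A(U)$ give
$$\theta A(U)+B(V)\le\theta_0A(U)+B(V)\le\theta_0A(V^*)+B(V^*)\le\theta A(V^*)+B(V^*).$$
So (22) holds for all $\theta\ge0$. By the separation theorem, some $V'$ with the same input law has $A(V')\ge A(U)$ and $B(V')\ge B(V)$.

If $R_1\le I(X_1;Y_1)$, the triple satisfies (6) with $V'$. This case proves Corollary 2.

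Otherwise (11) gives $C_1-I(X_1;Y_1)\ge\eta\varepsilon^2/(2(1-\eta))$. Time-share with $(C_1,0,0)\in\mathcal R$ for a fraction $\lambda=2(1-\eta)\delta/\varepsilon^2\le1$. The bound on $R_1$ in (6) rises by at least $\eta\delta$. The bounds $A(V')$ and $B(V')$ each fall by at most $\lambda\varepsilon^2/2=(1-\eta)\delta$. By (7), the triple lies in $\mathcal R$. ∎

### E. Verification of Example 1

Here $\eta=1/4$, $c=3/8$ and $\varepsilon=3a/(1-1.5a)\le c/10$. For $t\in[0,1]$ put $m=a(1+t/2)$ and
$$A_t=g(m)-g(t),\qquad B_t=g(m)-g(m/2).$$
The choice $V=X$ uniform with $E[S|X]=tX$ attains $(A_t,B_t)$. For any $V$, put $t_v=|E[S|v]|$. Then $|E[Y|v]|\le a(1+t_v/2)$, so $A(V)\le EA_{t_V}$ and $B(V)\le EB_{t_V}$.

At $t^*=m^*/2$, both $A_t$ and $B_t$ equal (12). Since $g'=\operatorname{artanh}$, their derivatives there satisfy $-m^*\le A_t'<0$ and $B_t'\ge3am^*/8$. So $\theta A_t+B_t$ is stationary at $t^*$ for some $\theta\ge3a/8\ge\theta_0$.

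Its derivative is $\frac a2\psi'(m)-\theta\operatorname{artanh}t$, where $\psi(m)=(1+\theta)g(m)-g(m/2)$. The logarithmic derivative in $t$ of $\psi'(m)$ is at most $2/(3(1-m^2))<1$, while that of $\operatorname{artanh}t$ is at least $1$. Hence $t^*$ is the global maximum, and (9) with $\mu=0$ gives (12). ∎

## APPENDIX E: PROOFS OF THEOREM 6 AND COROLLARY 3

We use Marton's inequality [24]: a law on $n$-sequences at divergence $d$ from a product law can be coupled to it with expected Hamming distance at most $\sqrt{nd/2}$. By Fano's inequality, changing $o(n)$ letters on average changes entropies by $o(n)$.

### A. Nearly Optimal Auxiliaries

*Lemma 3:* Let $F_n$ be auxiliaries with $A(F_n)\to C$. There are strategies $T_n$, determined by $F_n$, with $\Pr\{X\ne T_n(S)\}\to0$. In particular $\kappa(F_n)\to0$. Any two such choices satisfy $\Pr\{T_n\ne T_n'\}\to0$.

*Proof:* It suffices to argue along subsequences on which the law of the posterior $\pi=P_{X,S|F_n}$ converges weakly to some $\nu$. We have $A=H(Y)-H(S)+Ef(\pi)$, where $f(\pi)=H_\pi(S)-H_\pi(Y)$ is continuous.

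The mean of $(\pi,f(\pi))$ under $\nu$ lies in the relative interior of the convex hull of its support. So each $\pi\in\operatorname{supp}\nu$ occurs with positive weight as a posterior of a finite auxiliary attaining $C$. By Lemma 1 and the distinctness of the rows, $X$ is a function of $S$ under $\pi$. Hence $E[1-\sum_s\max_x\pi(x,s)]\to0$, which gives $T_n$.

Each such $\pi$ also gives every state positive mass. Otherwise the mass transfer of Lemma 2 would raise $A$ by $t\ln(1/t)-O(t)$. By compactness, these masses exceed some $\gamma>0$ on $\operatorname{supp}\nu$. Therefore
$$\Pr\{T_n\ne T_n'\}\le\Pr\{\min_s\pi(s)\le\gamma\}+\gamma^{-1}\Pr\{T_n(S)\ne T_n'(S)\}\to0.\qquad∎$$

### B. Construction of the Codeword

Let $\tau_1,\dots,\tau_n$ be independent uniform variables on $[0,1]$. For $t\in[0,1]$, let $U_i(t)$ consist of $M$ and, for each $j\ne i$, of $\tau_j$ together with $Y_j$ if $\tau_j<t$ and $S_j$ otherwise. Let $V_i(t)$ add all $Y_j$, $j\ne i$. Put $U(t)=(J,U_J(t))$ and $V(t)=(J,V_J(t))$.

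Apply (13) and (14) with the coordinates ordered by $\tau$, and average. With Fano's inequality,
$$C-o(1)\le\int_0^1A(U(t))\,dt\le\int_0^1[A(V(t))+\kappa(V(t))]\,dt.$$
Since $A\le C$, we get $A(U(t))\to C$ in measure. By Lemma 3, $\kappa(V(t))\le\kappa(U(t))\to0$ in measure, and so $A(V(t))\to C$ in measure. Choose $t_n\to0$ and $t_n'\to1$ such that $A(U(t_n))$, $A(V(t_n))$ and $A(V(t_n'))$ all tend to $C$.

Lemma 3 gives strategies $T_i$ from $V_i(t_n')$ and $T_i'$ from $U_i(t_n)$. Both are determined by $V_i(t_n)$, so $\Pr\{T_J\ne T_J'\}\to0$. Fix a value of $\tau^n$ for which this probability and $\Pr\{X_J\ne T_J(S_J)\}$ still vanish, and for which only $o(n)$ of the $\tau_j$ lie outside $(t_n,t_n')$.

Then $T^n$ is a function of $(M,Y^n)$ and $o(n)$ states. Likewise $T'^n$ is a function of $(M,S^n)$ and $o(n)$ outputs. With $N=(M,T^n)$, it follows that
$$H(N|Y^n)=o(n),\qquad H(T^n|M,S^n)=o(n).\tag{23}$$

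So far $T^n$ depends on the channel noise. However, (23) gives $I(T^n;Y^n|M,S^n,X^n)=o(n)$. By Marton's inequality, $Y^n$ can be coupled within expected distance $o(n)$ to an output with law $\prod_iQ_{X_iS_i}$ given $(M,S^n,X^n,T^n)$. Hence (23) remains true when the encoder itself draws $T^n$ from its conditional law given $(M,S^n,X^n)$. We use this version from now on.

### C. Entropy Computation

Wherever $X_i\ne T_i(S_i)$, replace $Y_i$ by a fresh output for the input $T_i(S_i)$. Call the result $\hat Y^n$. Then $H(N|\hat Y^n)=o(n)$. Let $p_T$ and $q_T$ be the laws of $S$ and $Y$ given $T$, and put
$$d_S=nH(S|T)-H(S^n|N)=E\,D\Big(P_{S^n|N}\Big\|\prod_ip_{T_i}\Big),$$
$$d_Y=nH(Y|T)-H(\hat Y^n|N)=E\,D\Big(P_{\hat Y^n|N}\Big\|\prod_iq_{T_i}\Big).$$
By convexity, a channel with entries at least $w$ contracts divergence by the factor $1-w$. The chain rule and the Markov chain $\hat Y^{i-1}-(N,S^{i-1})-\hat Y_i$ then give
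$$d_Y\le\sum_iE\,D(P_{\hat Y_i|N,S^{i-1}}\|q_{T_i})\le(1-w)d_S.$$
Furthermore,
$$H(N)\le I(N;\hat Y^n)+o(n)\le nI(T;Y)+d_Y+o(n),$$
$$H(T^n|M)\ge I(T^n;S^n|M)=nI(T;S)+d_S.$$
Subtracting,
$$nC-o(n)\le H(M)\le n[I(T;Y)-I(T;S)]-wd_S+o(n)\le nC-wd_S+o(n).$$
So $d_S$ and $d_Y$ are $o(n)$, and all these inequalities are tight up to $o(n)$. Finally,
$$H(M|T^n)\le I(M;\hat Y^n|T^n)+o(n)\le d_Y+o(n)=o(n).$$
Together with (23), this proves Theorem 6. ∎

### D. Proof of Corollary 3

Since $d_S=o(n)$, we can couple $S^n$ within expected distance $o(n)$ to a sequence $\bar S^n$ with law $\prod_ip_{T_i}$ given $N$. Let $(\bar Y_i,\bar Z_i)$ be outputs for $(T_i(\bar S_i),\bar S_i)$, equal to the actual outputs whenever this pair equals $(X_i,S_i)$. Then
$$H(M|Z^n)\le H(T^n|\bar Z^n)+o(n)=I(T^n;\bar Y^n)-I(T^n;\bar Z^n)+o(n).$$
The channel from $T^n$ to $(\bar S^n,\bar Y^n,\bar Z^n)$ is memoryless. By the Csiszár sum identity [4], the last difference equals $n[I(T;Y|L)-I(T;Z|L)]$ with $L=(J,\bar Y^{J-1},\bar Z_{J+1}^n)$. The support lemma and a convergent subsequence give the bound $E^*$.

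Now let $Y$ be binary. An optimal $T$ uses only the two strategies that minimize and maximize $Q(1|x,s)$ in every state. Any other strategy could be split between these two as in [21], raising $I(T;Y)$ strictly without changing $I(T;S)$.

For every capacity-achieving binary auxiliary with a deterministic encoder, $P_{S|T}$ is a degraded version of $P_{Y|T}$ [21, Theorem 2]. Hence $I(L;Y)\ge I(L;S)$. Under this condition, [7, Theorem 1 and Proposition 1] achieves the secrecy rate
$$\min\{I(T;Y|L)-I(T;Z|L),\ I(L,T;Y)-I(L,T;S)\}.$$
For a pair $(T,L)$ attaining $E^*$, this equals $\min\{E^*,C\}$. ∎
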